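\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{lm}{Lemma}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}
\newcommand{\cv}{v_c}

\begin{document}
\title{Similarity Distances Between Rankings:\\ An Exact Solution for Y-trees and\\ Hardness Beyond Three Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distance between two complete rankings of $n$ candidates when exchanging two candidates costs their distance in an edge-weighted tree. For Y-trees, that is, trees with three leaves, Farnoud, Su, Puleo and Milenkovic determined this distance when the rankings differ by a single cycle, and gave a $4/3$-approximation otherwise. We determine it on Y-trees for all permutations. It equals half the displacement plus the least weight of an edge set that meets the boundaries of certain subtrees. The distance can be computed with $O(n)$ arithmetic operations, and an optimal sequence of transpositions with $O(n^3)$. In contrast, for every fixed tree with at least four leaves, the problem is NP-hard on the subdivisions of that tree, even for unit weights and a single cycle.

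\medskip\noindent\textbf{Keywords:} Permutations, rankings, tree metrics, weighted transposition distance, NP-completeness
\end{abstract}

\section{Introduction}

When rankings from several voters or search engines are compared, some disagreements matter more than others. Exchanging two politicians from one party changes a ballot less than exchanging two opponents. A natural model places the candidates at the vertices of a weighted tree and charges for each transposition the length of the path between its two candidates. The \emph{similarity distance} between two rankings is the least total cost of turning one into the other. Two complete rankings differ by a permutation $\pi$ of the candidates, so the task is to find the least cost $\delta(\pi)$ of writing $\pi$ as a product of transpositions.

If all transpositions cost the same, it is optimal to treat each cycle separately. Farnoud and Milenkovic~\cite{FM} studied arbitrary costs, gave constant-factor approximations, and solved the case in which the tree is a path. On a path, $\delta(\pi)$ is half of the displacement $D(\pi)$, the sum of the distances from $x$ to $\pi(x)$. With unit weights this is the depth statistic of Petersen and Tenner~\cite{PT}.

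The closest earlier work is that of Farnoud, Su, Puleo and Milenkovic~\cite{FSPM} on \emph{Y-trees}, which consist of three branches joined at a central vertex $\cv$. Their main theorem concerns a single cycle $\pi$. If $\pi$ contains $\cv$, or has equally many arcs in the two directions between each pair of branches, then $\delta(\pi)=\frac12D(\pi)$. Otherwise one must add the distance from $\cv$ to the cycle. For general permutations they obtained a $4/3$-approximation. They observed that merging cycles may lower the cost, and their conclusion mentions a shortest path procedure for non-intersecting cycles. They left open both the exact computation for arbitrary permutations and the extension to other trees, noting that their method already fails on a star with four branches.

Related questions have been studied in other models. Frederickson and Guan~\cite{FG} and Graf~\cite{Graf} considered a single robot that carries objects on a tree, where one also pays a surcharge for linking cycles. Token swapping, in which only adjacent vertices may be exchanged, is NP-hard on trees~\cite{Aich}. In our model an exchange leaves the intermediate vertices undisturbed, so those results do not apply directly.

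This paper makes three contributions. First, we prove that on a Y-tree every permutation satisfies
\[
\delta(\pi)=\tfrac12D(\pi)+\beta(\pi),
\]
where $\beta(\pi)$ is the least weight of an edge set meeting the boundary of every \emph{barrier}. A barrier is a $\pi$-invariant subtree containing $\cv$ outside of which $\pi$ has a net rotation around the center (Theorem~\ref{thm:formula}). Second, we evaluate this formula in linear time and construct an optimal decomposition in cubic time (Theorem~\ref{thm:alg}). Third, we show that for every fixed tree $H$ with at least four leaves, deciding whether $\delta(\pi)=\frac12D(\pi)$ is NP-complete for single cycles on unit-weight subdivisions of $H$ (Theorem~\ref{thm:hard}). Thus, unless $\mathrm P=\mathrm{NP}$, paths and Y-trees are the only tree shapes on which the distance is computable in polynomial time.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:Y} treats Y-trees, Section~\ref{sec:hard} treats trees with more leaves, and Section~\ref{sec:conc} concludes.

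\section{Mathematical Preliminaries}\label{sec:pre}

Let $G$ be a tree on a set $V$ of $n$ vertices, with positive edge weights $w$. We write $[a,b]$ for the vertex set of the path between $a$ and $b$, and $\varphi(a,b)$ for the weight of this path. The transposition $(a\,b)$ has cost $\varphi(a,b)$. Running times count arithmetic operations and comparisons.

Permutations of $V$ are multiplied by the rule $(\pi\sigma)(x)=\pi(\sigma(x))$, and $e$ is the identity. The \emph{support} $\supp(\pi)$ is the set of vertices moved by $\pi$. The \emph{arcs} of $\pi$ are the pairs $x\to\pi(x)$ with $x\in\supp(\pi)$. A fixed point is regarded as a trivial cycle, and a \emph{single cycle} is a permutation with exactly one nontrivial cycle. A set $X$ is \emph{$\pi$-invariant} if $\pi(X)=X$. It \emph{separates} $a$ and $b$ if it contains exactly one of them.

A \emph{decomposition} of $\pi$ is a sequence of transpositions with product $\pi$. Its reverse is a \emph{sorting}, that is, a sequence with $\pi\tau_1\cdots\tau_k=e$. Let $\delta(\pi)$ be the least total cost of a decomposition, and let
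\[
D(\pi)=\sum_{x\in V}\varphi(x,\pi(x)).
\]
Neither quantity changes when $\pi$ is inverted.

We picture a token at each vertex $x$, with \emph{origin} $x$ and \emph{destination} $\pi(x)$. Right multiplication by $(a\,b)$ swaps the tokens at $a$ and $b$, moving both along $[a,b]$. A crossing of an edge by a token is \emph{wrong} if it takes the token to the side that does not contain its destination. The following is an edge-by-edge form of \cite[Lemma~3]{FSPM}.

\begin{lm}\label{lem:cost}
A sorting of $\pi$ with $r_f$ wrong crossings of each edge $f$ has cost $\frac12D(\pi)+\sum_f r_fw(f)$.
\end{lm}
\begin{proof}
The token with origin $x$ travels $\varphi(x,\pi(x))$ plus twice the total weight of its wrong crossings. All tokens together travel twice the cost of the sorting.
\end{proof}

Following~\cite{FSPM}, we call $(a\,b)$ \emph{efficient} for $\pi$ if $b\in[a,\pi(a)]$ and $a\in[b,\pi(b)]$. Such a swap makes no wrong crossing and lowers $D$ by $2\varphi(a,b)$.

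A Y-tree has one vertex $\cv$ of degree three, and its other vertices have degree at most two. The components $B_1,B_2,B_3$ of $G-\cv$ are its \emph{branches}, indexed modulo $3$. For vertices on one branch, $x<y$ means that $x$ is nearer to $\cv$. A \emph{rooted subtree} is the vertex set $S$ of a subtree containing $\cv$. Its \emph{boundary} $\partial S$ consists of the at most three edges with exactly one end in $S$.

Give an arc the sign $+1$ if it goes from some $B_i$ to $B_{i+1}$, the sign $-1$ if it goes from some $B_{i+1}$ to $B_i$, and the sign $0$ otherwise. Let $\omega_\pi(X)$ be the sum of the signs of the arcs that start in $X$. Suppose $X$ is $\pi$-invariant and avoids $\cv$, and let $l_{ij}$ count its arcs from $B_i$ to $B_j$. Each branch is entered as often as it is left, so
\begin{equation}\label{eq:flow}
l_{12}-l_{21}=l_{23}-l_{32}=l_{31}-l_{13}=\tfrac13\omega_\pi(X).
\end{equation}
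Thus $\omega_\pi(X)=0$ says that $\pi$ is \emph{balanced} on $X$, in the terminology of~\cite{FSPM}.

A \emph{barrier} of $\pi$ is a $\pi$-invariant rooted subtree $S$ with $\omega_\pi(V\setminus S)\ne0$. A \emph{cover} of $\pi$ is a set of edges that meets $\partial S$ for every barrier $S$. The set of all edges is a cover, since $V$ is not a barrier. We define
\[
\beta(\pi)=\min\{w(E): E\text{ is a cover of }\pi\}.
\]
The permutations $\pi$ and $\pi^{-1}$ have the same barriers, and hence the same covers.

\section{Similarity Distances on Y-trees: The General Case}\label{sec:Y}

Throughout this section $G$ is a Y-tree. We show that every sorting must make a wrong crossing on the boundary of every barrier, and then that no other loss is necessary. We begin with two lemmas for comparing barriers.

\begin{lm}\label{lem:nest}
Let $S$ and $S'$ be rooted subtrees.
\begin{enumerate}
\item[(a)] If $S\not\subseteq S'$, then $S'\setminus S$ misses some branch.
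\item[(b)] If $S\subseteq S'$ are both $\pi$-invariant and $S'\setminus S$ misses some branch, then $S$ is a barrier of $\pi$ if and only if $S'$ is.
\end{enumerate}
\end{lm}
\begin{proof}
For (a), take the branch of a vertex in $S\setminus S'$. For (b), equation~\eqref{eq:flow} gives $\omega_\pi(S'\setminus S)=0$.
\end{proof}

\begin{lm}\label{lem:swap}
Suppose that $\tau=(a\,b)$ is efficient for $\pi$, or that $ab$ is an edge of $G$. A rooted subtree that does not separate $a$ and $b$ is a barrier of $\pi$ if and only if it is a barrier of $\pi\tau$. If $a$ and $b$ lie in different cycles of $\pi$, then every barrier of $\pi\tau$ is a barrier of $\pi$ that does not separate $a$ and $b$.
\end{lm}
\begin{proof}
Let $S$ be a rooted subtree that does not separate $a$ and $b$. It is $\pi$-invariant if and only if it is $\pi\tau$-invariant, so it suffices to show $\omega_{\pi\tau}(V\setminus S)=\omega_\pi(V\setminus S)$. This is clear if $a,b\in S$, or if $a$ and $b$ lie on one branch. In the remaining case they lie on different branches and $\tau$ is efficient. Then $\pi(a)$ is on the branch of $b$ and $\pi(b)$ is on the branch of $a$. The vertices $a,b$ contribute opposite signs for $\pi$, and both contribute zero for $\pi\tau$.

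If $a$ and $b$ lie in different cycles of $\pi$, they lie in one cycle of $\pi\tau$, so no barrier of $\pi\tau$ separates them.
\end{proof}

\begin{lm}\label{lem:lower}
Every permutation satisfies $\delta(\pi)\ge\frac12D(\pi)+\beta(\pi)$.
\end{lm}
\begin{proof}
Fix a sorting. By Lemma~\ref{lem:cost}, it suffices to show that the edges with a wrong crossing form a cover. Suppose that a barrier $S$ has no such edge in its boundary. The tokens that start in $S$ have their destinations in $S$, so they never leave it. Hence no swap has exactly one end in $S$.

Let $\sigma$ denote the current permutation. A swap inside $S$, or a swap outside $S$ within one branch, does not change $\omega_\sigma(V\setminus S)$. In a swap outside $S$ between two branches, each token crosses an edge of $\partial S$ outward. Its destination therefore lies on the branch that it enters. Two opposite signs are replaced by two zeros, and again $\omega_\sigma(V\setminus S)$ is unchanged. This is impossible, since the quantity is nonzero for $\sigma=\pi$ and zero for $\sigma=e$.
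\end{proof}

The matching upper bound uses two kinds of efficient transposition $\tau=(a\,b)$. If $a$ and $b$ lie in different cycles, $\tau$ is a \emph{merge}. If $b=\pi(a)$, it is a \emph{deletion}. In the latter case $\pi\tau$ is the permutation $\pi_b$ obtained by removing $b$ from its cycle and making it a fixed point.

A \emph{reduction} of $\pi$ is a permutation $\pi\tau$, where $\tau$ is a merge or deletion for $\pi$, or a permutation $\tau\pi=(\pi^{-1}\tau)^{-1}$, where $\tau$ is a merge or deletion for $\pi^{-1}$. When looking for a reduction, we may thus replace $\pi$ by its inverse. Lemma~\ref{lem:swap} applies to both kinds of reduction, since inversion preserves barriers.

Let $\Phi(\pi)$ be $|\supp(\pi)|$ plus the number of nontrivial cycles. Every reduction lowers $\Phi$, and it lowers $\frac12D$ by exactly the cost of $\tau$. A deletion may, however, create new barriers. The next three lemmas show how to avoid paying for them.

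\subsection{Case 1: An arc along a ray}

A \emph{ray} is a path that starts at any vertex, moves away from $\cv$, and ends at a leaf.

\begin{lm}\label{lem:ray}
Let $E$ be a cover of $\pi$, and let $R$ be a ray containing no edge of $E$. If some arc has both ends in $R$, then $E$ is a cover of some reduction of $\pi$.
\end{lm}
\begin{proof}
Among all ends of arcs with both ends in $R$, let $b$ be the farthest from $\cv$. Let $a$ be the vertex of $\{\pi(b),\pi^{-1}(b)\}\cap R$ nearest to $b$. After inverting $\pi$ if necessary, $b=\pi(a)$. The vertex $\pi(b)$ is either outside $R$ or no farther from $\cv$ than $a$. Hence $a\in[b,\pi(b)]$, and $(a\,b)$ is a deletion. Put $I=[a,b]\setminus\{a,b\}$.

Suppose that a cycle other than that of $b$ meets $I$ but is not contained in $I$. It has a vertex $x\in I$ with $\pi(x)\notin I$. The vertex $\pi(x)$ differs from $b$, and by the choice of $b$ it does not lie beyond $b$. So $a\in[x,\pi(x)]$. Since also $x\in[a,\pi(a)]$, the transposition $(a\,x)$ is a merge, and Lemma~\ref{lem:swap} finishes the proof.

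Otherwise, we claim that $E$ covers $\pi_b$. Let $S$ be a barrier of $\pi_b$. By Lemma~\ref{lem:swap} we may assume that it separates $a$ and $b$, so $a\in S$ and $b\notin S$. The $\pi_b$-cycle of $a$ lies in $S$. Hence each vertex of $I\setminus S$ belongs to a cycle contained in $I$, and the rooted subtree $S^+=S\cup I\cup\{b\}$ is $\pi_b$-invariant. It is a barrier of $\pi_b$ by Lemma~\ref{lem:nest}(b), and thus a barrier of $\pi$ by Lemma~\ref{lem:swap}. So $E$ contains an edge of $\partial S^+$. This edge is not on $R$, so it leads into one of the other two branches, and it belongs to $\partial S$.
\end{proof}

\subsection{Case 2: Permutations with barriers}

\begin{lm}\label{lem:pay}
Let $E$ be a nonempty, inclusion-minimal cover of $\pi$. Then either $E$ covers a reduction of $\pi$, or there is an edge $f=uv\in E$ such that $E\setminus\{f\}$ covers $\pi'=\pi(u\,v)$ and
\[
D(\pi')\le D(\pi),\qquad \Phi(\pi')\le\Phi(\pi)+1.
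\]
\end{lm}
\begin{proof}
Choose $f=uv\in E$, with $u$ nearer to $\cv$, so that the ray $R$ starting at $v$ contains no edge of $E$. By Lemma~\ref{lem:ray}, we may assume that no arc has both ends in $R$.

By minimality, some barrier $S$ has $E\cap\partial S=\{f\}$. As $S$ separates $u$ and $v$, they lie in different cycles. The vertex $v$ is not fixed, for otherwise $S\cup\{v\}$ would be a barrier with no boundary edge in $E$. Hence $\pi(v)\notin R$. The swap $(u\,v)$ brings the token at $v$ closer to its destination by $w(f)$, and takes the other token at most $w(f)$ farther from its own. This gives $D(\pi')\le D(\pi)$. The swap either joins two nontrivial cycles or adds one fixed point to a nontrivial cycle, which gives the bound on $\Phi$. By Lemma~\ref{lem:swap}, every barrier of $\pi'$ is a barrier of $\pi$ whose boundary avoids $f$.
\end{proof}

\subsection{Case 3: Permutations without barriers}

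\begin{lm}\label{lem:free}
If $\pi\neq e$ has no barrier, then some reduction of $\pi$ has no barrier.
\end{lm}
\begin{proof}
Suppose that every reduction has a barrier. Apply Lemma~\ref{lem:ray} with $E=\emptyset$ to the three rays starting at $\cv$. It follows that $\cv$ is fixed and that every arc joins two different branches. By Lemma~\ref{lem:swap}, neither $\pi$ nor $\pi^{-1}$ has a merge. This has the following consequence.
\begin{quote}
$(*)$ Two arcs from different cycles that join the same two branches in opposite directions have their ends in the same order on both branches.
\end{quote}
Indeed, let the arcs be $x\to\pi(x)$ and $y\to\pi(y)$. If $x<\pi(y)$ and $y<\pi(x)$, then $(x\,y)$ is a merge for $\pi$. If $\pi(y)<x$ and $\pi(x)<y$, then $(\pi(x)\;\pi(y))$ is a merge for $\pi^{-1}$.

Call $b\in\supp(\pi)$ a \emph{turn} if $\pi^{-1}(b)$ and $\pi(b)$ lie on one branch. Equivalently, the two arcs at $b$ have opposite signs. Each cycle therefore has an even number of turns.

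\paragraph{A turn exists.}
Otherwise all arcs of any one cycle have the same sign, and we call its vertices positive or negative accordingly. Let $P$ be the set of positive vertices that precede every negative vertex on their branch. After inverting $\pi$ if necessary, $P\ne\emptyset$. Let $x\in P$, and let $y$ be a negative vertex on the branch of $\pi(x)$. Then $\pi(y)$ is a negative vertex on the branch of $x$, so $x<\pi(y)$, and $(*)$ gives $\pi(x)<y$. Hence $P$ is invariant. The smallest rooted subtree $S$ containing $P$ consists of $P$ and fixed points, so it is invariant too. Since $\{\cv\}$ is not a barrier, $\omega_\pi(V\setminus\{\cv\})=0$. Thus $\omega_\pi(V\setminus S)=-|P|$, and $S$ is a barrier, a contradiction.

\paragraph{A smallest barrier.}
For a turn $b$, let $\bar b$ be whichever of $\pi^{-1}(b),\pi(b)$ is nearer to $\cv$. Then $(\bar b\;b)$ is a deletion for $\pi$ or $\pi^{-1}$, and $\pi_b$ is a reduction. It has a barrier, and by Lemma~\ref{lem:swap} each of its barriers separates $b$ and $\bar b$.

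Choose a turn $b$ and a barrier $S$ of $\pi_b$ with $|S|$ as small as possible. If the cycle of $b$ has length two, then $\bar b$ is also a turn and $\pi_{\bar b}=\pi_b$. In that case we choose the names so that $b\in S$. The symmetric difference $X=S\triangle\{b\}$ is $\pi_b$-invariant and does not separate $b$ and $\bar b$. Hence $X$ is $\pi$-invariant.

\paragraph{There is a turn $d$ with $d,\bar d\in S$.}
First suppose $b\notin S$. Then the cycle of $b$ has length at least three, and all its other vertices lie in $S$. Let $d\ne b$ be another turn of this cycle. The vertices $\pi^{-1}(d)$ and $\pi(d)$ are distinct, so at least one lies in $S$. They are on one branch, so the nearer one, $\bar d$, lies in $S$.

Now suppose $b\in S$, so that $\bar b\notin S$. There is a vertex $x\in S\cap\supp(\pi)$ with $x>b$. Otherwise, removing $b$ and all vertices beyond it from $S$ would leave, by Lemma~\ref{lem:nest}(b), a barrier of $\pi_b$ containing neither $b$ nor $\bar b$. The cycle of $x$ lies in $X=S\setminus\{b\}$, so it suffices to show that $x$ is a turn. If it is not, then $\pi^{-1}(x)$ and $\pi(x)$ occupy both of the other branches. One of them, say $x'$, lies on the branch of $\bar b$. Since $x'\in S$ and $\bar b\notin S$, the vertex $x'$ precedes both $\pi^{-1}(b)$ and $\pi(b)$. But $x>b$. So the arc between $x$ and $x'$, together with the oppositely directed arc at $b$, violates $(*)$.

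\paragraph{Uncrossing two barriers.}
Let $S'$ be a barrier of $\pi_d$. It separates $d$ and $\bar d$, so $S\not\subseteq S'$. By Lemma~\ref{lem:nest}(a), $S'\setminus S$ misses a branch. Note that every $\pi$-invariant set, and $X$ in particular, is also invariant under $\pi_d$ and $\pi_b$.

If $b\notin S'$, then $S\cap S'=X\cap S'$ is a $\pi_d$-invariant rooted subtree. By Lemma~\ref{lem:nest}(b) it is a barrier of $\pi_d$. It is smaller than $S$, contrary to our choice.

If $b\in S'$, then $U=S\cup S'=X\cup S'$ is a $\pi_d$-invariant rooted subtree. It contains $d$ and $\bar d$, so it is $\pi$-invariant, and hence $\pi_b$-invariant. By Lemma~\ref{lem:nest}(b), applied to $S\subseteq U$, it is a barrier of $\pi_b$. But a $\pi$-invariant set cannot separate $b$ and $\bar b$. This contradiction completes the proof.
\end{proof}

Together, the three cases determine the distance.

\begin{thm}\label{thm:formula}
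For every Y-tree with positive edge weights and every permutation $\pi$ of its vertices,
\[
\delta(\pi)=\tfrac12D(\pi)+\beta(\pi).
\]
In particular, $\delta(\pi)=\frac12D(\pi)$ if and only if $\pi$ has no barrier.
\end{thm}
\begin{proof}
Lemma~\ref{lem:lower} gives the lower bound. We show that for every cover $E$ of $\pi$ there is a decomposition of cost at most $\frac12D(\pi)+w(E)$ with at most $\Phi(\pi)+2|E|$ transpositions. The proof is by induction on $\Phi(\pi)+2|E|$.

We may assume that $\pi\ne e$ and that $E$ is inclusion-minimal. Apply Lemma~\ref{lem:pay} if $E\neq\emptyset$, and Lemma~\ref{lem:free} otherwise. We obtain a transposition $\tau=(a\,b)$, a permutation $\pi'\in\{\pi\tau,\tau\pi\}$ and a cover $E'$ of $\pi'$ such that
\begin{align*}
\varphi(a,b)+\tfrac12D(\pi')+w(E')&\le\tfrac12D(\pi)+w(E),\\
\Phi(\pi')+2|E'|&<\Phi(\pi)+2|E|.
\end{align*}
Now add $\tau$ at the appropriate end of the decomposition of $\pi'$ given by induction.
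\end{proof}

Theorem~1 of~\cite{FSPM} is the special case of a single cycle. A cycle that contains $\cv$ or is balanced has no barrier. For any other cycle, the barriers are the rooted subtrees that avoid its support. An edge set is then a cover exactly when it contains a path from $\cv$ to the support.

As an example with many cycles, take three branches of $k$ vertices each, with unit weights, and let $\pi$ rotate the branches. The barriers are the balls of radius $0,\dots,k-1$ around $\cv$. Their boundaries are disjoint, so $\delta(\pi)=\frac32k(k+1)+k$. Decomposing each cycle separately, as the approximation algorithm of~\cite{FSPM} does, costs $2k(k+1)$. The ratio tends to $4/3$.

\subsection{Computational Complexity of Decomposing Permutations}

Let $\cl(v)$ be the smallest $\pi$-invariant rooted subtree containing $v$. It consists of the vertices reachable from $v$ by following arcs of $\pi$ and edges toward $\cv$. Algorithm~\ref{alg:cover} finds a minimum weight cover. It follows the standard primal-dual scheme of a growth phase and a pruning phase; see Goemans and Williamson~\cite{GW}.

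\begin{algorithm}
\caption{min-cover}\label{alg:cover}
\KwIn{A weighted Y-tree and a permutation $\pi$}
\KwOut{A minimum weight cover $E$ of $\pi$}
$S_0\gets\cl(\cv)$, \ $k\gets0$, \ $\rho\gets w$\;
\While{$S_k\ne V$}{
 $f_k\gets$ an edge of $\partial S_k$ minimizing $\rho$, \ $v_k\gets$ its end outside $S_k$\;
 $y_k\gets\rho(f_k)$ if $S_k$ is a barrier, and $y_k\gets0$ otherwise\;
 subtract $y_k$ from $\rho(f)$ for each $f\in\partial S_k$\;
 $S_{k+1}\gets S_k\cup\cl(v_k)$, \ $k\gets k+1$\;
}
$E\gets\emptyset$\;
\For{$j=k-1,k-2,\dots,0$}{
 add $f_j$ to $E$ if $S_j$ is a barrier and $E\cap\partial S_j=\emptyset$\;
}
\Return $E$\;
\end{algorithm}

\begin{lm}\label{lem:alg}
Algorithm~\ref{alg:cover} returns a cover of weight $\beta(\pi)$.
\end{lm}
\begin{proof}
The sets $S_k$ form an increasing chain of invariant rooted subtrees. Every edge $f$ satisfies $\sum_{k:f\in\partial S_k}y_k\le w(f)$, with equality for $f\in E$. Since $y_k>0$ only for barriers, every cover has weight at least $\sum_ky_k$.

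If $S_k$ is a barrier, then $\partial S_k$ contains an edge of $E$ by construction. It contains only one. Indeed, suppose that $f_i,f_j\in E\cap\partial S_k$ with $i<j$. Then $k\le i$, since edges of smaller index lie inside $S_k$. From $S_k\subseteq S_i\subseteq S_j$ we get $f_j\in\partial S_i$, which would have prevented the addition of $f_i$. Consequently $w(E)=\sum_ky_k$.

It remains to show that $E$ is a cover. Suppose that $S$ is a barrier with $E\cap\partial S=\emptyset$. We have $S_0\subseteq S\ne V$. Let $k$ be the largest index with $S_k\subseteq S$. Then $v_k\notin S$, so $S\setminus S_k$ misses the branch of $v_k$, and $S_k$ is a barrier by Lemma~\ref{lem:nest}(b). Hence there is an edge $f_j\in E$ with $j\ge k$ whose inner end lies in $S$. Choose $j$ as large as possible.

Since $f_j\notin\partial S$, we have $v_j\in S$, and so $Z=S_{j+1}\setminus S_j$ is contained in $S$. As $S_{j+1}\not\subseteq S$, it follows that $S_j\not\subseteq S$. By Lemma~\ref{lem:nest}(a), the set $Z\subseteq S\setminus S_j$ misses a branch. Since $S_j$ is a barrier, so is $S_{j+1}$. Its boundary therefore contains an edge $f_i\in E$ with $i>j$. This edge is not in $\partial S_j$, whose only edge in $E$ is $f_j$. So the inner end of $f_i$ lies in $Z\subseteq S$, contrary to the choice of $j$.
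\end{proof}

\begin{thm}\label{thm:alg}
On a Y-tree with $n$ vertices, $\delta(\pi)$ can be computed in $O(n)$ time for every permutation $\pi$. A minimum cost decomposition with fewer than $7n/2$ transpositions can be found in $O(n^3)$ time.
\end{thm}
\begin{proof}
Record the branch of each vertex and its distance from $\cv$. This gives $D(\pi)$ in linear time. In Algorithm~\ref{alg:cover}, the sets $S_k$ are produced by one incremental graph search that visits each vertex once. When a vertex is visited, we update $\omega_\pi(V\setminus S_k)$ and the three boundary edges in constant time. The algorithm therefore takes $O(n)$ time.

For the decomposition, follow the proof of Theorem~\ref{thm:formula}, starting from a minimum weight cover $E$. There are at most $\Phi(\pi)+2|E|<7n/2$ steps. The current cover always has minimum weight, since otherwise we would obtain a decomposition of $\pi$ cheaper than $\delta(\pi)$. In particular, it is inclusion-minimal. The constructions in Lemmas~\ref{lem:ray} and~\ref{lem:pay} take $O(n)$ time. For Lemma~\ref{lem:free}, we first try Lemma~\ref{lem:ray}, then test all $O(n^2)$ pairs for a merge, and finally run Algorithm~\ref{alg:cover} on $\pi_b$ for each turn $b$. Each step thus takes $O(n^2)$ time.
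\end{proof}

\section{Trees with Four or More Leaves}\label{sec:hard}

Fix a tree $H$ with at least four leaves. We form $G$ by attaching a new path, called a \emph{leg}, at each of four leaves of $H$. Then $G$ is isomorphic to a subdivision of $H$. We consider permutations $\pi$ that fix the vertices of $H$ and send each leg vertex to a different leg.

We first restate the equality $\delta(\pi)=\frac12D(\pi)$ as a scheduling problem. We then encode a Boolean formula in this problem using many short chains in place of the legs, and finally pack these chains into four legs.

\subsection{Schedules}

Let a set be partitioned into linearly ordered \emph{chains}, and let $\pi$ be a permutation that sends each element to a different chain. The \emph{slack} of a suffix $T$ of a chain, with respect to a set $X$, is
\[
|\pi(X)\cap T|-|X\cap T|.
\]
A \emph{schedule} is a partition of the set into a sequence of pairs such that:
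\begin{enumerate}
\item for each pair $\{x,y\}$, the element $\pi(x)$ lies in the chain of $y$, and $\pi(y)$ lies in the chain of $x$;
\item for each $k$, every suffix has nonnegative slack with respect to the union $X_k$ of the first $k$ pairs.
\end{enumerate}
By the first condition, a whole chain always has slack zero. We regard the legs as chains, ordered away from $H$.

\begin{lm}\label{lem:schedule}
For $G$ and $\pi$ as above, $\delta(\pi)=\frac12D(\pi)$ if and only if the legs admit a schedule.
\end{lm}
\begin{proof}
By Lemma~\ref{lem:cost}, the equality holds if and only if some sorting has no wrong crossing.

Take such a sorting. The tokens of $H$ never leave $H$, so all other tokens stay on legs. A token that enters a leg has its destination there and never leaves. Hence each leg token takes part in exactly one swap between different legs. List these swaps in order, and record the origins of their two tokens. The resulting pairs satisfy the first condition. Just after the $k$th of these swaps, the tokens with origins in $X_k\cap T$ have left the suffix $T$. So $T$ holds at least $|X_k\cap T|$ tokens that entered it from outside. Each of them has its destination in $T$. It therefore came from another leg, and its origin is in $X_k$. This proves the second condition.

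Conversely, take a schedule. We use efficient swaps and maintain the following state after $k$ pairs. Tokens with origins outside $X_k$ have not moved. The other tokens, called \emph{arrived}, occupy $X_k$, and each is on the leg of its destination, at or before that destination.

Let $\{x,y\}$ be the next pair. Suppose the token from $x$ is at a position $p$ with $\pi(y)<p\le x$, and let $T$ be the suffix starting at $p$. This token and the arrived tokens together occupy $X_k\cup\{x\}$, so $T$ holds exactly $|X_k\cap T|$ arrived tokens. Since $x\in T$ and $\pi(y)\notin T$, the slack condition for $X_{k+1}$ gives
\[
|\pi(X_k)\cap T|\ge|X_k\cap T|+1.
\]
So some arrived token at a position $q<p$ has its destination in $T$, and the swap $(q\,p)$ is efficient. Repeat this until the token from $x$ is at or before $\pi(y)$. In the same way, bring the token from $y$ to a position at or before $\pi(x)$. Swapping these two tokens is now efficient and establishes the state for $k+1$.

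At the end, every leg token is on the correct leg, at or before its destination. Since destinations are distinct, every token is at its destination.
\end{proof}

\subsection{Constructing a Cycle from a Formula}

We build a circuit from the gates in Table~\ref{tab:gates}. This repertoire is modeled on bounded constraint logic~\cite{HD}. Each gate consists of one or two chains, called \emph{blocks}. A \emph{port} is a pair $(s,t)$ of vertices of a block. A \emph{wire} from an output port $(s,t)$ to an input port $(\tilde s,\tilde t)$ consists of the two arcs $s\to\tilde t$ and $\tilde s\to t$. Once every port is wired, each vertex has one outgoing and one incoming arc, so the arcs define a permutation $\pi$.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
Gate & Blocks & Ports, in cyclic order & Internal arcs\\ \hline
\textsc{pass} & $12$ & in $(1,2)$, out $(2,1)$ & \\
\textsc{fork} & $123$ & in $(1,3)$, out $(3,2)$, out $(2,1)$ & \\
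\textsc{and} & $123$ & in $(1,2)$, in $(2,3)$, out $(3,1)$ & \\
\textsc{or} & $1234$, $1'2'3'$ & in $(1,3)$, out $(3',1')$, in $(2,4)$ & $3\to3'$, \ $1'\to2$,\\
 & & & $4\to2'\to1$\\
\textsc{choice} & $1234$, $1'2'3'$ & in $(1',3')$, out $(3,1)$, out $(4,2)$ & $3'\to3$, \ $2\to1'$,\\
 & & & $1\to2'\to4$
\end{tabular}
\caption{The gates. The vertices of each block are listed in increasing order.}\label{tab:gates}
\end{table}

\paragraph{The circuit.}
Let $\psi$ be a formula in conjunctive normal form. By adding the clauses $z\vee\neg z$, we may assume that every literal occurs. Take one \textsc{choice} gate per variable, with its outputs representing the two literals. A tree of \textsc{fork} gates sends each literal to its occurrences. A tree of \textsc{or} gates combines the literals of each clause, and a tree of \textsc{and} gates combines the clauses. A final tree of \textsc{fork} gates sends the result back to the inputs of all \textsc{choice} gates. The circuit is connected.

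\paragraph{Making a single cycle.}
As Table~\ref{tab:gates} shows, an orbit that enters a gate at one port leaves at the next port in the cyclic order, and these passages visit every vertex of the gate. Hence, by connectivity, $\pi$ is a single cycle if each wire has both of its arcs in one cycle.

Suppose instead that a wire has its arcs $s\to\tilde t$ and $\tilde s\to t$ in different cycles. Insert into it a \textsc{fork} gate with vertices $F_1,F_2,F_3$, followed by an \textsc{and} gate with vertices $A_1,A_2,A_3$. Wire $(F_3,F_2)$ to $(A_1,A_2)$, and $(F_2,F_1)$ to $(A_2,A_3)$. The two old arcs are replaced by
\[
s\to F_3\to A_2\to F_1\to t,\qquad \tilde s\to A_1\to F_2\to A_3\to\tilde t.
\]
This joins the two cycles and creates no new one. We repeat the operation until one cycle remains. The inserted gates merely copy a signal and recombine the copies.

\paragraph{A layout in the grid.}
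So far every gate has three ports. Number the gates and the wires from $1$. Place gate $k$ at $(3k,0,0)\in\mathbb Z^3$, and assign its ports the points $(3k-1,0,0)$, $(3k,0,0)$ and $(3k+1,0,0)$. If wire $j$ joins the ports at $(p,0,0)$ and $(q,0,0)$, route it along the segments through
\[
(p,0,0),\ (p,j,0),\ (p,j,1),\ (q,j,1),\ (q,j,0),\ (q,0,0),
\]
adding a unit step at either end when needed to reach the gate. The routes meet only at gates, and each has at least four interior grid points.

\paragraph{A layout with four colors.}
Let $\Lambda$ be the graph on $\{0,1,2,3\}\times\mathbb Z^3$ in which $(0,z)$ is adjacent to $(1,z)$, $(2,z)$ and $(3,z)$, and whose other edges are
\[
(1,z)\sim(2,z+\mathbf e_1),\qquad (2,z)\sim(3,z+\mathbf e_2),\qquad (3,z)\sim(1,z+\mathbf e_3),
\]
where the $\mathbf e_i$ are the unit vectors. This graph is known as the $K_4$ crystal~\cite{Sunada}. The four vertices with a given $z$ form a star, which we call a \emph{cell}. Each grid edge corresponds to exactly one edge between cells.

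Replace each grid edge of the layout by the corresponding edge of $\Lambda$. In every cell that is used, join the ends of the two or three chosen edges by the smallest subtree of the cell. The result is a subdivision of the circuit inside $\Lambda$, in which each wire has at least four interior vertices.

Put the unprimed block of each gate at the corresponding vertex of degree three. If the gate has a primed block, put it at the adjacent vertex on the one wire attached to that block. Insert a \textsc{pass} gate at every remaining vertex of every wire. Such an insertion only subdivides two arcs, so $\pi$ remains a single cycle.

Now distinct blocks occupy distinct vertices of $\Lambda$, and every arc joins blocks at adjacent vertices. The arcs between two blocks, if there are any, are either the two arcs of one wire or the four internal arcs of one gate.

\paragraph{The legs.}
All coordinates used are nonnegative. Let $N$ exceed all of them. Give the block at $(i,z)$, and each of its vertices, the \emph{color} $i$ and the \emph{height} $h=z_1+Nz_2+N^2z_3$. Blocks of one color have distinct heights. Leg $i$ is the concatenation of the blocks of color $i$ in order of increasing height. Adjacent vertices of $\Lambda$ have different colors, so every arc joins different legs. This completes the construction of $G$ and $\pi$, which takes polynomial time.

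\subsection{Correctness of the Construction}

\begin{lm}\label{lem:fold}
A sequence of pairs is a schedule for the four legs if and only if it is a schedule for the blocks.
\end{lm}
\begin{proof}
A suffix of a leg consists of a suffix of one block followed by whole blocks. In a schedule for the blocks, whole blocks have slack zero. It is therefore also a schedule for the legs.

Conversely, take a schedule for the legs. By the definition of $\Lambda$, the difference $h(\pi(x))-h(x)$ depends only on the colors of $x$ and $\pi(x)$, and it changes sign when these colors are interchanged. So the differences of the two members of a pair cancel. Let $T_{i,t}$ be the suffix of leg $i$ formed by the vertices of height at least $t$. For every $k$,
\[
0=\sum_{x\in X_k}\bigl(h(\pi(x))-h(x)\bigr)
=\sum_{i=0}^3\sum_{t\ge1}\bigl(|\pi(X_k)\cap T_{i,t}|-|X_k\cap T_{i,t}|\bigr).
\]
All terms on the right are nonnegative, so they all vanish. The whole leg $T_{i,0}$ also has slack zero. Every block $P$ has the form $T_{i,t}\setminus T_{i,t+1}$, and hence $|\pi(X_k)\cap P|=|X_k\cap P|$ for all $k$. Comparing consecutive values of $k$ shows that, for each pair $\{x,y\}$, the vertex $\pi(y)$ lies in the block of $x$, and likewise with $x$ and $y$ interchanged. Moreover, a suffix of a block has the same slack as the suffix of the leg that starts at the same vertex.
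\end{proof}

\begin{lm}\label{lem:sat}
The blocks admit a schedule if and only if $\psi$ is satisfiable.
\end{lm}
\begin{proof}
A pair in a schedule is either the pair $\{s,\tilde s\}$ of a wire, in which case we say that the wire \emph{fires}, or a pair inside an \textsc{or} or \textsc{choice} gate. Every wire fires once. Write $T_i$ for the suffix of a block starting at vertex $i$. A pair $\{x,y\}$ changes the slack of a suffix $T$ of the block of $x$ by $\mathbf 1[\pi(y)\in T]-\mathbf 1[x\in T]$. In particular, firing at an input $(s,t)$ raises the slacks of $T_{s+1},\dots,T_t$ by one, and firing at an output $(s,t)$ lowers those of $T_{t+1},\dots,T_s$ by one.

Every schedule obeys three rules.
\begin{enumerate}
\item \emph{An output of a \textsc{pass}, \textsc{fork} or \textsc{and} gate fires only after all inputs of the gate.} For each input, the output lowers a slack that only this input can raise.
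\item \emph{The output of an \textsc{or} gate fires only after at least one input.} The output lowers the slack of $T_{2'}$, so an internal pair must precede it. Every internal pair has one arc leaving $\{3,4\}$ and one arc entering $\{1,2\}$. It therefore lowers the slack of $T_3$, which only an input can raise.
\item \emph{At most one output of a \textsc{choice} gate fires before its input.} Each output lowers the slack of $T_3$ by one, and each internal pair raises it by one. If both outputs have fired, all four internal arcs have been used. Together these arcs lower the slack of $T_{3'}$ by one, so the input has fired.
\end{enumerate}
Consider the first firing of an input of a \textsc{choice} gate. Tracing backward with the first two rules, we find in every clause a literal whose \textsc{choice} output fired earlier. By the third rule, no two of these literals are complementary. So $\psi$ is satisfiable.

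Conversely, fix a satisfying assignment. Let each \textsc{pass}, \textsc{fork} and \textsc{and} gate fire its outputs once all its inputs have fired. This keeps its slacks nonnegative. For the other gates, we track the slacks of $(T_2,T_3,T_4)$.

A \textsc{choice} gate begins with the pair $\{1,2'\}$, which gives $(1,1,1)$ and leaves the primed block unchanged. It then fires the output of its true literal, leaving $(0,0,1)$ or $(1,0,0)$. When its input fires, both $T_{2'}$ and $T_{3'}$ gain slack one. The pair $\{2,3'\}$ uses this slack and gives $(0,1,1)$ or $(1,1,0)$, respectively. The other output now fires.

An \textsc{or} gate has slacks $(1,1,0)$ or $(0,1,1)$ after its first input. The pair $\{3,1'\}$ subtracts $(0,1,0)$ and raises the slacks of $T_{2'}$ and $T_{3'}$, after which the output fires. The second input brings the slacks to $(1,1,1)$. The pair $\{4,2'\}$ then returns them to zero without affecting the primed block.

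The circuit without the \textsc{choice} inputs is acyclic. Since the assignment satisfies $\psi$, the true literals cause the output of the \textsc{and} tree to fire, and then every \textsc{choice} input fires. This releases all remaining literals. All remaining wires and internal pairs follow, and we obtain a schedule.
\end{proof}

\begin{thm}\label{thm:hard}
Let $H$ be any fixed tree with at least four leaves. Given a subdivision of $H$ with unit edge weights and a single cycle $\pi$, it is NP-complete to decide whether $\delta(\pi)=\frac12D(\pi)$.
\end{thm}
\begin{proof}
With unit weights, a decomposition of cost $\frac12D(\pi)$ has at most $n^2$ transpositions, so the problem is in NP. By Lemmas~\ref{lem:schedule}, \ref{lem:fold} and~\ref{lem:sat}, the construction above is a reduction from satisfiability.
\end{proof}

Taking $H$ to be the star with four leaves shows that the difficulty encountered in~\cite{FSPM} is inherent in the problem: unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm decomposes all single cycles optimally on stars with four branches.

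\section{Conclusion}\label{sec:conc}

On a Y-tree, the gap between the similarity distance and half the displacement is exactly the least weight needed to cover the barriers. This extends the single-cycle formula of~\cite{FSPM} to all permutations, and replaces the $4/3$-approximation of the distance by an exact linear-time computation. With four or more leaves, exact computation is NP-hard even for one cycle and unit weights.

Two questions remain open here. One is whether an optimal decomposition on a Y-tree, and not only its cost, can be found in linear time. The other is how well the distance can be approximated on trees with a fixed number of leaves greater than three.

\end{document}
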